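# Graph Laplacian Estimation in Nearly Linear Time for Minor-Free Graphs with Bounded Degrees and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood methods for the Laplacian-constrained Gaussian Markov random field (LGMRF) examine all pairs of the $p$ vertices, even when the graph has $O(p)$ edges. We show that this quadratic cost can be avoided for planar graphs, for graphs excluding any fixed minor, and for geometric graphs of bounded density in the plane. When degrees and weight ratios have known polylogarithmic bounds, we recover every edge, and every weight to fixed relative accuracy, from $\operatorname{polylog}p$ samples in $p\operatorname{polylog}p$ operations. When these bounds are constant, the optimal $O(\log p)$ samples suffice, with $p^{1+o(1)}$ operations. The method splits the vertices recursively along principal components and uses hitting probabilities to certify that no edge is lost. We also show that an almost linear-time estimator for the three-dimensional torus, using $p^{o(1)}$ samples, would solve Gaussian database alignment at correlation $0.6$ in almost linear time. We know of no such algorithm.

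## 1 INTRODUCTION

Many methods for network data require a weighted graph that must first be inferred from signals on its vertices. The LGMRF turns this into a statistical problem by taking the graph Laplacian as the precision matrix of the signals (Egilmez et al., 2017). In large networks, the number $n$ of signals is often far smaller than the number $p$ of vertices.

An $\ell_1$ penalty does not sparsify the maximum likelihood estimator in this model, which has led to nonconvex penalties (Ying et al., 2020). Medvedovsky, Treister and Routtenberg (2024) minimize the penalized likelihood by a proximal Newton method, NewGLE. They report substantial speedups on planar graphs with weights in $[0.5,2]$. NewGLE updates only a "free set" of vertex pairs. To select that set, however, it inverts a $p\times p$ matrix and compares the result with the empirical covariance.

The data have $np$ entries and a planar graph has fewer than $3p$ edges, so the input and output sizes do not force a quadratic cost. For general graphical models there is a known obstacle. Finding even one edge contains the light bulb problem of locating a correlated pair among independent variables, for which the algorithms known to us take time polynomially larger than $p$ (see Valiant, 2015). We show that the Laplacian constraint removes this obstacle for two-dimensional graphs.

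**Contribution.** Let $W$ bound the ratio of the largest weighted degree to the smallest edge weight. We introduce a parameter $\Gamma$, the spectral width, and prove four results. The algorithms are given $W$, $\Gamma$ and a lower bound on the weights.

1. Graphs excluding a fixed minor, and geometric graphs of bounded density in the plane, have $\Gamma=O(W)$ (Theorem 1).
2. From $\operatorname{poly}(\Gamma,W,\log p)$ samples, the edges and weights can be learned in $p\cdot\operatorname{poly}(\Gamma,W,\log p)$ operations (Theorem 2). No spectral gap is assumed.
3. For constant $W$ and $\Gamma$, the optimal $O(\log p)$ samples and $p^{1+o(1)}$ operations suffice (Theorem 3).
4. Learning the unit-weight three-dimensional torus from $p^{o(1)}$ samples is, up to subpolynomial factors, at least as hard as aligning two lists of correlated Gaussian vectors (Theorem 4).

The two-dimensional torus satisfies the positive results. Thus, unless alignment can be solved in almost linear time, the cost of learning a lattice changes between dimensions two and three, where the random walk becomes transient. We know of no earlier recovery guarantee for planar graphs with running time $p^{1+o(1)}$.

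**Organization and notation.** Section 2 sets up the problem and Section 3 gives the method. Section 4 discusses earlier work, Section 5 gives the reduction, and Section 6 concludes. Proofs are in the supplementary materials.

We write $e_i$ for a coordinate vector, $(\cdot)^\dagger$ for the pseudo-inverse, $|\cdot|_+$ for the pseudo-determinant and $\lambda_2$ for the second smallest eigenvalue. The letters $c,C$ denote positive absolute constants whose values may change. Time counts operations on real numbers, including rounding and drawing random variables. An $n\times n$ symmetric eigendecomposition is charged $O(n^3)$ operations.

## 2 PROBLEM FORMULATION

### 2.1 The LGMRF

Let $L$ be the Laplacian of a connected graph on $V=\{1,\dots,p\}$, $p\ge3$, with weights $w_{ij}$ and degrees $d_i=\sum_jw_{ij}$. Throughout, we assume

$$
w_{ij}\ge1\ \text{ on every edge},\qquad d_i\le W\ \text{ at every vertex}.\tag{1}
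$$

A graph with weights in $[a,b]$ and at most $\Delta$ neighbors per vertex satisfies (1) after rescaling, with $W=\Delta b/a$.

We observe $n$ independent samples from $\mathcal N(0,\Sigma)$, where $\Sigma=L^\dagger$. Let $y_i\in\mathbb R^n$ be the observations at vertex $i$, divided by $\sqrt n$. The empirical covariance $S_{ij}=\langle y_i,y_j\rangle$ is never formed in full. Put $\|v\|_\Sigma^2=v^T\Sigma v$. The effective resistance and its empirical version are

$$
R_{ij}=\|e_i-e_j\|_\Sigma^2,\qquad \hat R_{ij}=\|y_i-y_j\|_2^2 .
$$

Every edge has $R_{ij}\le1/w_{ij}\le1$.

### 2.2 Marginal Models and Spectral Width

Consider the random walk with transition probabilities $w_{ij}/d_i$. For nonempty $A\subseteq V$, let $H_A(i,\cdot)\in\mathbb R^p$ be the law of the first vertex of $A$ visited by the walk from $i$.

For $|T|\ge2$, let $L_T$ be the Schur complement of $L$ onto $T$. We use three standard facts (Dörfler and Bullo, 2013; Lyons and Peres, 2016).

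- **(K1)** $L_T$ is the Laplacian of a connected graph on $T$, and $z^TL_Tz=\min\{f^TLf:f|_T=z\}$.
- **(K2)** $L_T^\dagger$ is the covariance of the variables in $T$ after their average is subtracted.
- **(K3)** For $i\ne a$ in $T$, the weight of $\{i,a\}$ in $L_T$ equals $(L_T)_{ii}H_{T\setminus\{i\}}(i,a)$, and $(L_T)_{ii}\ge1/R_{ia}$.

**Definition 1.** The *spectral width* of $L$ is

$$
\Gamma(L)=\max_{|T|\ge2}|T|\,\lambda_2(L_T)=\max_{|T|\ge2}\ \min_f\frac{f^TLf}{\operatorname{Var}_T(f)}.\tag{2}
$$

Here $\operatorname{Var}_T$ is the variance under the uniform law on $T$, and $f\in\mathbb R^p$ ranges over vectors that are nonconstant on $T$.

By (K2), every set of variables has a principal component with variance at least $1/\Gamma(L)$ per variable.

**Theorem 1.** *Assume (1). Suppose that $V$ can be partitioned into groups of at most $M$ vertices such that the graph of adjacencies between groups has no $K_h$ minor, $h\ge3$. Then $\Gamma(L)\le Ch^8MW$.*

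See Appendix A for the proof. Planar graphs correspond to $M=1$ and $h=5$.

The theorem also covers graphs drawn in the plane, possibly with crossings, whose edges have length at most one and which have at most $M$ vertices in every disc of radius two. Indeed, grouping vertices by a tiling with regular hexagons of side two gives a planar graph. The estimator needs neither the groups nor the drawing.

## 3 METHOD

We construct a free set of nearly linear size that contains every edge, and then prune it. Fix a known bound $\Gamma\ge\max\{1,\Gamma(L)\}$.

The basic operation is a small regression. For $i\notin A$, define

$$
\hat H_A(i,\cdot)=\operatorname*{argmin}_{\operatorname{supp}\beta\subseteq A,\ \mathbf 1^T\beta=1}\Big\|y_i-\sum_{a\in A}\beta_ay_a\Big\|_2^2.\tag{3}
$$

The population version of this regression has solution $H_A(i,\cdot)$.

### 3.1 Cells of Small Resistance Diameter

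We begin with the hashing scheme of Datar et al. (2004). For a width $s\ge60$, put

$$
\ell=\lceil6\log_2p\rceil,\qquad N=\lceil5e^{3\ell/s}\log p\rceil,\qquad D=8s^2.
$$

One hash maps $i$ to $\lfloor\langle z,y_i\rangle/s+U\rfloor$, where $z\sim\mathcal N(0,I_n)$ and $U$ is uniform on $[0,1]$. A *table* partitions $V$ into *cells* according to $\ell$ independent hashes. We build $N$ independent tables.

With high probability, every edge lies in some cell and all cells have resistance diameter at most $D$. For $s$ of order $\log p$ there are few tables, but a cell can still contain the whole graph.

### 3.2 Splitting a Cell Without Losing an Edge

Thresholding the leading principal component $g$ of a cell $T$ may cut edges, and we do not know which ones. We need a test that applies to one vertex without knowledge of its neighbors.

Choose a small random set $A\subset T$ of landmarks, and define

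$$
r_i=\sum_{a\in A}H_A(i,a)\,|g_a-g_i|.\tag{4}
$$

Adjacent vertices outside $A$ have comparable hitting distributions. As a result, their intervals $[g_i-Wr_i,\,g_i+Wr_i]$ intersect. We therefore copy a vertex to both sides whenever its interval contains the threshold. Small spectral width ensures that few vertices are copied.

The parameters are

$$
B=2\sqrt{\Gamma D},\quad \alpha=\frac1{4B^2},\quad \delta=\frac{\alpha}{2\log p},\quad \zeta=\frac{\delta}{128B^2W},\quad q=\lceil\zeta^{-2}\rceil,\quad \varepsilon_0=\frac{\zeta}{B\sqrt{8qW}}.
$$

This step uses only the first $n_0=\lceil Cq\varepsilon_0^{-2}\log p\rceil$ samples, normalized accordingly.

> **Algorithm 1: Split$(T)$**
>
> 1. Let $\tilde S$ be the Gram matrix of $(y_i-\bar y_T)_{i\in T}$, where $\bar y_T$ is the average over $T$. Compute a leading eigenvector $g$, with $\|g\|_2^2=|T|$, from the dual $n_0\times n_0$ matrix.
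> 2. Independently draw a uniform $q$-subset $A\subset T$ and a uniform $t\in[-1/(4B),1/(4B)]$.
> 3. For $i\in T\setminus A$, set $\hat r_i=\sum_a\hat H_A(i,a)|g_a-g_i|+2B\zeta$.
> 4. Set $T_-=A\cup\{i:g_i-W\hat r_i\le t\}$ and $T_+=A\cup\{i:g_i+W\hat r_i\ge t\}$.
> 5. If $|T_-\cap T_+|\le\delta|T|$, return $T_-,T_+$. Otherwise go to step 2.

### 3.3 Pruning the Free Set

Some vertices may have many candidate neighbors. We process them one at a time, so that every regression stays small.

> **Algorithm 2: Laplacian estimation**
>
> 1. Build the cells of Section 3.1.
> 2. Apply Split recursively until every set has at most $2q/\delta$ vertices.
> 3. Call $j\ne i$ a candidate for $i$ if they share a final set and $\hat R_{ij}\le2$.
> 4. For each $i$, start with $U_i=\emptyset$. For each candidate $j$ in turn, put $A=U_i\cup\{j\}$ and replace $U_i$ by $\{a\in A:\hat H_A(i,a)\ge1/(2W)\}$.
> 5. Let $1/\hat d_i$ be the minimum value in (3) for $A=U_i$. For $i<j$, set $\hat w_{ij}=\hat d_i\hat H_{U_i}(i,j)$. Return the Laplacian $\hat L$ with these weights.

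We say that the algorithm *succeeds* if $\hat L$ and $L$ have the same edges and

$$
|\hat w_{ij}-w_{ij}|\le\eta\,w_{ij}\quad\text{for all }i\ne j,\qquad \eta=C\sqrt{W^3\log p/n}.\tag{5}
$$

**Theorem 2.** *Assume (1), $\Gamma\ge\max\{1,\Gamma(L)\}$ and $n\ge(2\Gamma W\log p)^C$. With probability at least $1-C/p$, Algorithm 2 with $s=60\log p$ succeeds within*

$$
np\,(2\Gamma W\log p)^C
$$

*operations.*

When $\Gamma$ and $W$ are polylogarithmic, this is the cost of reading the data, up to logarithmic factors. With smaller cells, we can omit the splitting and use fewer samples.

**Theorem 3.** *Assume (1), $\max\{1,\Gamma(L)\}\le\Gamma\le\log p$ and $n\ge CW^4\log p$. Run Algorithm 2 with $s=60(\log p/\Gamma)^{1/3}$ and omit step 2. With probability at least $1-C/p$, it succeeds within*

$$
np\,W^2\exp\!\big(C\,\Gamma^{1/3}\log^{2/3}p\big)
$$

*operations. Conversely, any estimator that recovers every unit-weight path with probability at least $2/3$ needs $\Omega(\log p)$ samples.*

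The output also nearly optimizes the unpenalized likelihood over all $\binom p2$ weights. Write $F(L')=\operatorname{Tr}(L'S)-\log|L'|_+$.

**Corollary 1.** *Under the hypotheses of Theorem 2 or 3, suppose $\eta\le1/4$. With the same probability,*

$$
(1-\eta)L\preceq\hat L\preceq(1+\eta)L,\qquad F(\hat L)\le\inf_{L'}F(L')+5\eta p,
$$

*where $L'$ ranges over all Laplacians of connected graphs on $V$.*

Appendices B to D contain the proofs.

## 4 MORE RELATED WORKS

**LGMRF estimation.** Pavez (2022) proves high-dimensional consistency of the unpenalized estimator. Kjellson et al. (2026) use effective resistances to obtain a faster estimator. Kelner et al. (2020) recover attractive models from logarithmically many samples without condition number bounds. Their model class is broader than ours, but their algorithms examine all pairs of variables.

**Avoiding the full covariance.** The closest work is that of Lugosi et al. (2021), who use recursive separators to learn models of bounded degree and treewidth from nearly linearly many covariance queries. Their treewidth result assumes exact queries, and planar graphs can have treewidth of order $\sqrt p$. Kalofolias and Perraudin (2019) screen edges with approximate nearest neighbors, without a recovery guarantee for the LGMRF.

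**Tools.** Overlapping splits appear in spill trees (Liu et al., 2004), and principal component trees are analyzed by Abdullah et al. (2014). The new ingredients in Algorithm 1 are the certificate (4) and the bound on its average size.

Theorem 1 extends the eigenvalue bounds of Spielman and Teng (2007) and Biswal et al. (2010) to all Schur complements. Its proof follows the flow method of the latter. It also uses the line embedding of Rabinovich (2008) and a subdivision device found in Korhonen and Lokshtanov (2024). Lemma 7 is related to the recurrence theorem of Benjamini and Schramm (2001).

## 5 COMPUTATIONAL LIMITS

In *Gaussian alignment* (Dai et al., 2019), one observes two lists of $m$ vectors,

$$
a_1,\dots,a_m,\qquad b_{\pi(j)}=\rho a_j+\sqrt{1-\rho^2}\,\xi_j.
$$

All $a_j,\xi_j$ are independent standard Gaussian vectors, and the task is to recover the uniformly random permutation $\pi$. This is a batch form of the standard random instance of nearest neighbor search. For $\rho=0.6$, spherical hashing gives the running-time exponent $2/(1+\rho)=1.25$ (see Andoni et al., 2017). We know of no algorithm with exponent one.

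**Theorem 4.** *Suppose that, for all large $\nu$, an algorithm recovers the edges of a uniformly relabeled unit-weight torus $(\mathbb Z/\nu\mathbb Z)^3$ with probability at least $2/3$. Suppose it uses $n(p)=p^{o(1)}$ samples and $p^{1+o(1)}$ operations, where $p=\nu^3$. Then Gaussian alignment with $\rho=0.6$, in some dimension $m^{o(1)}$, can be solved with probability at least $2/3-o(1)$ in $m^{1+o(1)}$ operations.*

The proof, in Appendix E, works whenever $\rho^2$ is at least the return probability $0.3405\ldots$ of the random walk on $\mathbb Z^3$. Theorem 4 is a reduction, not an unconditional lower bound.

The same obstacle arises for trees if $W$ is unrestricted. Join a hub to $m$ vertices by edges of weight $1$, and attach a leaf to each with weight $9/16$. Relative to the hub, the observations are exactly the vectors $a_j$ and $b_j/\rho$ with $\rho=0.6$.

## 6 CONCLUSION

Minor-free Laplacian models with polylogarithmic degrees and weight ratios can be learned in nearly linear time, without forming the covariance matrix. The reason is that every subset of the variables has a strong principal component, and few edges cross a typical threshold of it. Extending this to the cubic lattice would require an almost linear-time alignment algorithm.

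The results are asymptotic. The exponent in Theorem 2 is large and has not been optimized, and we report no experiments. It remains open whether $O(\log p)$ samples and $p\operatorname{polylog}p$ time can be achieved together.

# Supplementary Materials

## A PROOF OF THEOREM 1

Fix $T$ with $|T|\ge2$. If $|T|\le4h^2M$, the indicator of one vertex of $T$ has ratio at most $2W|T|\le8h^2MW$ in (2).

Otherwise, let $Q$ be the graph of groups and $\mu$ the image on $Q$ of the uniform law on $T$. Every atom of $\mu$ is at most $1/(4h^2)$. Below, $a$ and $b$ are independent with law $\mu$.

**Step 1: random paths intersect.** A *routing* assigns to each ordered pair of vertices of $Q$ a distribution on paths joining them. Let $\pi(v)$ be the probability that the routed path from $a$ to $b$ contains $v$. We claim that $\|\pi\|_2\ge3/(4h^2)$.

Replace each edge $uv$ of $K_h$ by a path $u,u_v,v_u,v$. Map the vertices of this subdivided graph independently into $Q$ with law $\mu$, and route its edges independently. Two edges with no common endpoint receive independent paths, which intersect with probability at most $\|\pi\|_2^2$. There are at most $9h^4/8$ pairs of edges. If the claim fails, some outcome therefore has no such intersection.

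In that outcome, let $X_u$ be the union of the paths assigned to the edges $uu_v$, $v\ne u$. The sets $X_u$ are connected and pairwise disjoint. The path assigned to $u_vv_u$ joins $X_u$ to $X_v$, and it avoids all other sets and all other middle paths. Taking minimal connecting subpaths gives a $K_h$ minor, a contradiction.

**Step 2: a metric with large average distance.** By the minimax theorem,

$$
\min_{\text{routings}}\|\pi\|_2=\max_{\omega\ge0,\ \|\omega\|_2\le1}\ \mathbb E\min_{P:a\to b}\sum_{v\in P}\omega(v).
$$

Take a maximizing $\omega$. Give each edge $uv$ of $Q$ length $\omega(u)+\omega(v)$, and let $d$ be the path pseudometric. For $a\ne b$, the distance $d(a,b)$ is at least the inner minimum. The event $a=b$ contributes at most $1/(4h^2)$ to the expectation. Hence

$$
\bar d:=\mathbb E\,d(a,b)\ge1/(2h^2).
$$

**Step 3: a Lipschitz function.** We find a $1$-Lipschitz $\phi$ with $\mathbb E|\phi(a)-\phi(b)|\ge c\bar d/h^2$.

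Suppose first that a ball with center $z$ and radius $\bar d/4$ has measure at least $1/2$. Take $\phi=(d(\cdot,z)-\bar d/4)_+$. Since $\mathbb E\,d(a,z)\ge\bar d/2$, we have $\mathbb E\phi(a)\ge\bar d/4$. As $\phi$ vanishes on the ball, $\mathbb E|\phi(a)-\phi(b)|\ge\bar d/8$.

Otherwise, use the following theorem (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). For every $r>0$, a $K_h$-minor-free graph with nonnegative edge lengths has a random partition into parts of diameter at most $r$, such that each vertex's ball of radius $cr/h^2$ lies in its part with probability at least $1/2$.

Take $r=\bar d/4$, so that every part has measure less than $1/2$. Select each part independently with probability $1/2$. On a selected part, let $\phi$ be the distance to its complement, and set $\phi=0$ elsewhere. This function is $1$-Lipschitz.

With probability at least $1/16$, the ball around $a$ lies in a selected part and $b$ lies in a different, unselected part. Some outcome therefore gives the required $\phi$.

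**Step 4: the ratio.** Lift $\phi$ to $f\in\mathbb R^p$. Then

$$
\operatorname{Var}_T(f)\ge\tfrac12\big(\mathbb E|\phi(a)-\phi(b)|\big)^2\ge ch^{-8}.
$$

An edge between groups $u$ and $v$ has $(f_i-f_j)^2\le2\omega(u)^2+2\omega(v)^2$. Each group has total degree at most $MW$, so $f^TLf\le2MW$. Substituting in (2) proves the theorem. ∎

## B REGRESSION, HASHING AND PRUNING

For $0<\varepsilon\le1/2$, let $\mathcal E(k,\varepsilon)$ be the event that

$$
|u^T(S-\Sigma)v|\le\varepsilon\|u\|_\Sigma\|v\|_\Sigma
$$

for all zero-sum $u,v$ with $|\operatorname{supp}u\cup\operatorname{supp}v|\le k$. The event is uniform over supports, so it applies to sets chosen from the data.

**Lemma 1.** *If $n\ge Ck\varepsilon^{-2}\log p$, then $\mathcal E(k,\varepsilon)$ has probability at least $1-1/p$.*

*Proof.* Fix a support and whiten its zero-sum subspace, which has dimension less than $k$. For $n\ge Ck/\varepsilon^2$, the whitened sample covariance is within $\varepsilon$ of the identity in operator norm, except with probability $2e^{-cn\varepsilon^2}$ (Vershynin, 2018, Section 4.6). Take a union bound over at most $p^k$ supports. ∎

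**Lemma 2.** *Let $i\notin A$ and $v=e_i-H_A(i,\cdot)$. Then $H_A(i,\cdot)$ minimizes $\|e_i-\beta\|_\Sigma$ under the constraints in (3). In particular, $\|v\|_\Sigma^2\le\min_{a\in A}R_{ia}$. On $\mathcal E(k,\varepsilon)$, if $|A|<k$,*

$$
\|\hat H_A(i,\cdot)-H_A(i,\cdot)\|_2\le\varepsilon\sqrt{8W}\,\|v\|_\Sigma .
$$

*Proof.* If $u$ has zero sum and is supported on $A$, then $\Sigma u$ is harmonic outside $A$. Hence $v^T\Sigma u=0$, which is the population normal equation.

Now let $u=\hat H_A(i,\cdot)-H_A(i,\cdot)$. The empirical normal equation gives

$$
(1-\varepsilon)\|u\|_\Sigma^2\le u^TSu=u^TSv=u^T(S-\Sigma)v\le\varepsilon\|u\|_\Sigma\|v\|_\Sigma .
$$

Thus $\|u\|_\Sigma\le2\varepsilon\|v\|_\Sigma$. Finally, $L\preceq2WI$ implies $\|u\|_2^2\le2W\|u\|_\Sigma^2$. ∎

**Lemma 3.** *Fix data in $\mathcal E(2,1/2)$. With probability at least $1-C/p$, every edge lies in a cell and every cell has resistance diameter at most $D$.*

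*Proof.* One hash agrees on $i$ and $j$ with probability $\mathbb E\big(1-\hat R_{ij}^{1/2}|Z|/s\big)_+$, where $Z$ is standard normal.

For an edge, this is at least $1-\sqrt{3/2}/s\ge e^{-3/s}$. All $N$ tables therefore miss it with probability at most $p^{-5}$.

If $R_{ij}>D$, then $\hat R_{ij}>4s^2$, so the probability is at most $\mathbb P(|Z|<1/2)<1/2$. Such a pair shares a cell with probability at most $Np^{-6}$. Since $s\ge60$ gives $N=O(p)$, a union bound completes the proof. ∎

**Lemma 4.** *Suppose that every edge lies in a final set, and that $\mathcal E(\lfloor4W\rfloor+2,\varepsilon)$ holds with $\varepsilon\le W^{-3/2}/32$. Then steps 3–5 of Algorithm 2 recover all neighborhoods, and $|\hat w_{ij}-w_{ij}|\le8\varepsilon Ww_{ij}$.*

*Proof.* Every neighbor of $i$ passes the filter in step 3, and every candidate has $R_{ij}\le4$. While $|A|\le4W+1$, Lemma 2 bounds each coefficient error in step 4 by $1/(4W)$.

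A retained vertex therefore has $H_A(i,a)\ge1/(4W)$. At most $4W$ vertices are retained, so the size bound holds by induction. A true neighbor $j\in A$ has $H_A(i,j)\ge w_{ij}/d_i\ge1/W$, and is never removed.

At the last update, $A$ contains all neighbors. Then $H_A(i,a)=w_{ia}/d_i$, and all other vertices are removed.

In step 5, $v=Le_i/d_i$, so $\|v\|_\Sigma^2=1/d_i$. The empirical and population objectives agree within a factor $1\pm\varepsilon$, and so do their minima. Hence $|\hat d_i/d_i-1|\le2\varepsilon$. By Lemma 2, every edge with $i<j$ satisfies

$$
|\hat w_{ij}-w_{ij}|\le2\varepsilon w_{ij}+2d_i\varepsilon\sqrt{8W/d_i}\le8\varepsilon Ww_{ij}.\qquad∎
$$

If $n\ge CW^4\log p$, Lemma 1 permits $\varepsilon=C\sqrt{W\log p/n}$ in Lemma 4. This gives (5).

## C PROOF OF THEOREM 2

In Appendices C.1 and C.2, we fix data whose first $n_0$ samples satisfy $\mathcal E(q+1,\varepsilon_0)$. Let $T$ have resistance diameter at most $D$, with $|T|>2q/\delta$. The parameters satisfy

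$$
\varepsilon_0D\Gamma\le\tfrac12,\qquad \varepsilon_0B\le\zeta,\qquad \varepsilon_0\sqrt{8qWD}\le\zeta.\tag{6}
$$

### C.1 The Principal Component Is Smooth

**Lemma 5.** *The vector $g$ has mean zero and $\|g\|_\infty\le B$. There is $f\in\mathbb R^p$ with*

$$
f^TLf\le4\Gamma,\qquad \max_{i\in T}|f_i-g_i|\le B\zeta/2.
$$

*Proof.* Put $\tilde\Sigma=L_T^\dagger$. By (K2),

$$
\tilde\Sigma_{ij}=|T|^{-2}\sum_{a,b\in T}(e_i-e_a)^T\Sigma(e_j-e_b).
$$

The same formula relates $\tilde S$ to $S$. Therefore $|\tilde S_{ij}-\tilde\Sigma_{ij}|\le\varepsilon_0D$ and $\tilde S_{ii}\le2D$. By (2) and (6), the leading eigenvalue of $\tilde S$ satisfies

$$
\hat\lambda\ge|T|(\Gamma^{-1}-\varepsilon_0D)\ge|T|/(2\Gamma).
$$

Since $\tilde S\mathbf 1=0$, the vector $g$ has mean zero. Also $\hat\lambda g_i^2/|T|\le\tilde S_{ii}$, so $g_i^2\le4\Gamma D=B^2$.

Extend $g$ by zero outside $T$. Let $f$ be $\Sigma g/\hat\lambda$, shifted to have mean zero on $T$. Then $f|_T=\tilde\Sigma g/\hat\lambda$, whereas $g=\tilde Sg/\hat\lambda$. Using $\|g\|_1\le|T|$, we get for $i\in T$

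$$
|f_i-g_i|\le\frac{\varepsilon_0D|T|}{\hat\lambda}\le\frac{\varepsilon_0B^2}{2}\le\frac{B\zeta}2.
$$

Finally,

$$
f^TLf=\frac{g^T\tilde\Sigma g}{\hat\lambda^2}\le\frac{\hat\lambda|T|+\varepsilon_0D|T|^2}{\hat\lambda^2}\le\frac{2|T|}{\hat\lambda}\le4\Gamma.\qquad∎
$$

### C.2 One Split

**Lemma 6.** *In every trial of Algorithm 1, each edge inside $T$ lies inside $T_-$ or $T_+$. Each trial is accepted with probability at least $1/2$. An accepted trial satisfies*

$$
|T_-|+|T_+|\le(1+\delta)|T|,\qquad |T_\pm|\le(1-\alpha/2)|T|.
$$

*Proof.* Lemma 2 and (6) give $\|\hat H_A(i,\cdot)-H_A(i,\cdot)\|_1\le\zeta$. Since $|g_a-g_i|\le2B$,

$$
r_i\le\hat r_i\le r_i+4B\zeta.\tag{7}
$$

In particular, $T_-\cup T_+=T$.

*No edge is lost.* The claim is immediate if an endpoint belongs to $A$. Otherwise, for an edge $ij$, conditioning on the first step of the walk gives $H_A(i,\cdot)\ge H_A(j,\cdot)/W$. Hence

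$$
|g_i-g_j|\le\sum_aH_A(j,a)\big(|g_i-g_a|+|g_a-g_j|\big)\le Wr_i+r_j\le W(\hat r_i+\hat r_j).
$$

The intervals with centers $g_i,g_j$ and radii $W\hat r_i,W\hat r_j$ thus share a point. If that point is at most $t$, both vertices belong to $T_-$. Otherwise, both belong to $T_+$.

*The intervals are short on average.* Let $f$ be as in Lemma 5; it does not depend on $A$. For any $(q+1)$-subset $U\subset T$, facts (K1) and (K3) give

$$
\sum_{i\in U}\sum_{a\in U\setminus\{i\}}H_{U\setminus\{i\}}(i,a)(f_i-f_a)^2\le2D\,(f|_U)^TL_U(f|_U)\le8D\Gamma=2B^2.
$$

Choose $A$ as in the algorithm, and then $i$ uniformly in $T\setminus A$. Conditional on $U=A\cup\{i\}$, the vertex $i$ is uniform in $U$. Therefore

$$
\mathbb E\sum_aH_A(i,a)(f_i-f_a)^2\le\frac{2B^2}{q+1}\le2B^2\zeta^2.
$$

Cauchy–Schwarz, Lemma 5 and (7) now give $\mathbb E\hat r_i\le(\sqrt2+1+4)B\zeta\le7B\zeta$.

*The overlap is small.* Given $A$, a vertex $i\notin A$ belongs to both children with probability at most $4BW\hat r_i$ over $t$. The expected number of such vertices is at most

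$$
28B^2W\zeta|T|\le\delta|T|/4.
$$

By Markov's inequality, their number is at most $\delta|T|/2$ with probability at least $1/2$. Since $|A|\le\delta|T|/2$, the trial is then accepted. Acceptance also gives the bound on $|T_-|+|T_+|$.

*Both children shrink.* The vector $g$ has mean zero, mean square one and $\|g\|_\infty\le B$. The mean of its positive part is thus at least $1/(2B)$. It follows that at least $\alpha|T|$ vertices have $g_i\ge1/(4B)\ge t$.

Such a vertex belongs to $T_-$ only if it belongs to both children. On acceptance, $|T_-|\le(1-\alpha+\delta)|T|\le(1-\alpha/2)|T|$. The argument for $T_+$ is symmetric. ∎

### C.3 Correctness and Total Cost

With $s=60\log p$, we have $N=O(\log p)$ and $D=O(\log^2p)$. The quantities $q$, $n_0$ and $1/\delta$ are bounded by fixed polynomials in $\Gamma,W,\log p$.

By Lemmas 1 and 3, the required events hold with probability at least $1-C/p$. Lemma 6 then places every edge in a final set, and Lemma 4 proves success.

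A set at depth $j$ has size at most $pe^{-\alpha j/2}$. The recursion depth is therefore at most $2\log p/\alpha=1/\delta$. For one table, the total size of the sets at any depth is at most

$$
(1+\delta)^{1/\delta}p\le ep.
$$

The same bound holds for the total size of its final sets.

The eigenvector costs $O(|T|n_0^2+n_0^3)$ operations, and each trial costs $|T|\operatorname{poly}(n_0,q)$. There are $O(Np/\delta)$ calls to Split. By Lemma 6 and a union bound, each needs $O(\log(Np/\delta))$ trials, except with probability $1/p$.

Finally, there are $O(Npq/\delta)$ pairs sharing a final set, counted with multiplicity. Filtering and pruning cost $O(nW^2)$ operations per pair. Hashing costs $np\operatorname{polylog}p$. Adding these bounds proves the theorem. ∎

## D PROOFS OF THEOREM 3 AND COROLLARY 1

### D.1 The Size of a Cell

**Lemma 7.** *A nonempty set $T$ of resistance diameter at most $D$ has $|T|\le e^{C\Gamma D}$.*

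*Proof.* Put $\varphi_i=\Sigma^{1/2}e_i$. Let $v(T)$ be the mean squared distance of the points $\varphi_i$, $i\in T$, from their centroid. Then $v(T)\le D/2$. We show by induction on $|T|$ that $\log|T|\le C\Gamma v(T)$. The case $|T|=1$ is trivial.

By (K2) and (2), the points have variance at least $1/\Gamma$ in some unit direction. Let $z_i$ be their coordinates in that direction, standardized to have mean zero and variance one. Partition $T$ into the nonempty sets $T_b=\{i:\lfloor z_i\rfloor=b\}$, with proportions $\pi_b$.

The variance of $z$ within each part is at most $1/4$. Thus the partition is nontrivial, and the law of total variance gives

$$
\sum_b\pi_bv(T_b)\le v(T)-\frac3{4\Gamma}.
$$

Since $\sum_b\pi_bb^2\le4$, the entropy of $\pi$ is at most an absolute constant $C_0$. By induction,

$$
\log|T|=-\sum_b\pi_b\log\pi_b+\sum_b\pi_b\log|T_b|\le C_0+C\Gamma v(T)-\tfrac34C.
$$

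Taking $C=4C_0/3$ completes the proof. ∎

### D.2 Proof of Theorem 3

Lemmas 1, 3 and 4 prove success. By Lemma 7, at most $Np\,e^{C\Gamma s^2}$ pairs share a cell, counted with multiplicity. Each costs $O(nW^2)$ operations.

We have $N\le Ce^{C\log p/s}\log p$. Both $\log p/s$ and $\Gamma s^2$ are of order $\Gamma^{1/3}\log^{2/3}p$. This gives the stated running time, which also absorbs the cost of hashing.

For the converse, divide a unit-weight path into blocks of three edges. Independently in each block, exchange the labels of the two inner vertices with probability $1/2$. The increments in different blocks are independent, so recovering the path requires solving $\lfloor(p-1)/3\rfloor$ independent tests.

Each test compares $n$ samples from two fixed nondegenerate Gaussian laws, and has Bayes error at least $e^{-Cn}$. The success probability is at most $(1-e^{-Cn})^{\lfloor(p-1)/3\rfloor}$. For this to be at least $2/3$, we need $n=\Omega(\log p)$. ∎

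### D.3 Proof of Corollary 1

Summing (5) over the edges gives the spectral bounds. Let $R^\circ_{ij}$ be the resistances of $\hat L$. The spectral bounds and the event in Lemma 4 imply

$$
(1-\eta)^2R^\circ_{ij}\le\hat R_{ij}\le(1+\eta)^2R^\circ_{ij}\quad\text{for all pairs.}
$$

For any connected Laplacian $L'$, we have $\operatorname{Tr}(L'S)=\sum_{i<j}w'_{ij}\hat R_{ij}$. Applying $x\ge1+\log x$ to the nonzero eigenvalues of $(1-\eta)^2L'\hat L^\dagger$ gives

$$
F(L')\ge(p-1)\big(1+2\log(1-\eta)\big)-\log|\hat L|_+.
$$

On the other hand, $F(\hat L)\le(1+\eta)^2(p-1)-\log|\hat L|_+$. For $\eta\le1/4$, the difference between these bounds is at most $5\eta p$. ∎

## E PROOF OF THEOREM 4

We use the vectors $b_j$ as observations at well-separated vertices, and the vectors $a_j$ as averages over their neighbors. A mixture step restores the weak dependence between these averages.

### E.1 Decomposing the Torus

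Let $m$ be large, and put

$$
\bar n=\max_{p'\le m^2}n(p'),\qquad \kappa=2\lceil\bar n\log^4m\rceil,\qquad \nu=\kappa\lceil(3m)^{1/3}\rceil .
$$

Then $\kappa=m^{o(1)}$, $p=\nu^3=m^{1+o(1)}$, and $n:=n(p)\le\bar n$. We solve alignment in dimension $n$.

Call a vertex a *wall* if one of its coordinates is divisible by $\kappa$. The other vertices form at least $3m$ congruent boxes, with centers $c_t$. By the Gaussian Markov property, one LGMRF sample has the law of

$$
u+Y-\bar Y\mathbf 1 .
$$

Here $u$ is the harmonic extension of the wall values, shifted to have mean zero. The field $Y$ is independent of $u$ and vanishes on the walls. Its restrictions to the boxes are independent, with precision matrices equal to the corresponding principal submatrices of $L$. Its average over the torus is $\bar Y$.

Let $G_\infty=0.2527\ldots$ be the diagonal Green function of the unit-weight Laplacian on $\mathbb Z^3$. The return probability is $1-1/(6G_\infty)$. The Green function at distance $r$ is $O(1/r)$ (Lawler and Limic, 2010, Chapter 4). Stopping the walk at the walls therefore shows that $G_\kappa:=\operatorname{Var}Y(c_t)$ satisfies

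$$
G_\infty-C/\kappa\le G_\kappa\le G_\infty .
$$

By Fourier expansion, $\Sigma_{ii}$ is the Riemann sum, with the origin omitted, for

$$
G_\infty=(2\pi)^{-3}\int_{[-\pi,\pi]^3}\frac{d\xi}{6-2\sum_j\cos\xi_j}.
$$

The integrand is $O(|\xi|^{-2})$ and its gradient is $O(|\xi|^{-3})$. Hence $\Sigma_{ii}=G_\infty+O(\log\nu/\nu)$. Also $0\le\operatorname{Cov}(Y(c_t),\bar Y)\le\kappa^3G_\infty/p$. Independence of $u$ and $Y$ now gives

$$
\operatorname{Var}u(c_t)\le\Sigma_{ii}-G_\kappa+2\kappa^3G_\infty/p\le C/\kappa.\tag{8}
$$

Stack $n$ independent samples, so that each vertex value is a vector. Let $z_t\in\mathbb R^n$ be the average of $u+Y$ over the six neighbors of $c_t$. Given $u$, the vectors $z_t$ are independent, with densities

$$
\psi_t=\mathcal N\big(u(c_t),\sigma^2I_n\big),\qquad \sigma^2=G_\kappa-1/6.
$$

Given $u$ and all values of $u+Y$ away from the centers, the center values are independent with laws $\mathcal N(z_t,I_n/6)$.

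### E.2 Inserting Independent Vectors

Let $\psi_0=\mathcal N(0,\sigma^2I_n)$, and define

$$
\epsilon_t=\int(\psi_0-2\psi_t)_+,\qquad \tilde\psi_t=\frac{(2\psi_t-\psi_0)_+}{1+\epsilon_t}.
$$

Then $\tilde\psi_t$ is a probability density, and

$$
\big\|\tfrac12\psi_0+\tfrac12\tilde\psi_t-\psi_t\big\|_1\le\epsilon_t.\tag{9}
$$

By (8) and a Gaussian union bound, with probability $1-o(1)$ every box satisfies

$$
\theta_t^2:=\|u(c_t)\|_2^2/\sigma^2\le Cn\log p/\kappa\le C/\log^3m .
$$

Under $\psi_0$, the variable $\log(\psi_0/\psi_t)$ has law $\mathcal N(\theta_t^2/2,\theta_t^2)$. Thus, on this event,

$$
\epsilon_t\le\mathbb P_{\psi_0}(\psi_0>2\psi_t)\le e^{-c\log^3m},\qquad \sum_t\epsilon_t=o(1).\tag{10}
$$

To sample from $\tilde\psi_t$, propose from $\psi_t$ and accept with probability $(1-\psi_0/(2\psi_t))_+$. The acceptance rate is at least $1/2$.

### E.3 The Reduction

Sample $u$ independently of the alignment instance, and toss a fair coin for each box.

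- On heads, set $z_t=\sigma a_j$ for the next unused index $j$. If the list is exhausted, draw a fresh vector from $\psi_0$.
- On tails, draw $z_t$ from $\tilde\psi_t$.

With probability $1-o(1)$, all $a_j$ are used. In each box, sample all values except the center from their conditional law given $u$ and $z_t$. For boxes that did not receive an $a_j$, sample the center as well.

For the remaining centers, form the vectors

$$
b'_j=\frac{\sigma}{\rho}\,b_j+\Big(\frac16-\frac{\sigma^2(1-\rho^2)}{\rho^2}\Big)^{1/2}\xi'_j,
$$

where the $\xi'_j$ are fresh standard Gaussian vectors. The square root is real because

$$
\rho^2=0.36\ge1-\frac1{6G_\infty}\ge1-\frac1{6G_\kappa}.
$$

Each $b'_{\pi(j)}$ equals $\sigma a_j$ plus independent $\mathcal N(0,I_n/6)$ noise. It is therefore a correctly distributed center value for the box that received $a_j$.

We do not know which $b'_j$ belongs to which box, but we have the unordered collection of all $p$ vertex vectors. Subtract their average and give them to the estimator in uniformly random order. By (9) and (10), the joint law of this input and its hidden labeling is within $o(1)$ in total variation of a uniformly relabeled torus with its LGMRF samples.

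The estimator thus recovers the edges with probability at least $2/3-o(1)$. The neighbors of each $b'_j$ identify its box, and hence determine $\pi$.

It remains to bound the cost. The wall values are sampled by the fast Fourier transform in $O(np\log p)$ operations. Harmonic extension and conditional sampling cost $n\operatorname{poly}(\kappa)$ per box. Capping rejection sampling at $\lceil\log^2m\rceil$ trials per box adds $o(1)$ to the failure probability. The total is $m^{1+o(1)}$ operations. ∎
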